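# The Battle of Infinity, a Rematch: When Rescheduling Stabilizes an Infinite Server Queue with Poisson Batch Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite server queue fed by a Poisson stream of i.i.d. batches is stable exactly when the longest sojourn time in a batch has finite mean (Toyoizumi, 2020). We determine how far this limit moves when each batch may be postponed by up to a slack of its own, with customers counted only after they enter. The size, sojourn times and slack of a batch may have any joint law. One explicit integral decides whether some stationary schedule is stable, even if schedules may know the entire future. When the integral converges, a fixed rule that rounds each arrival up to a binary calendar is stable. This rule reads only the slack, yet it is within a factor 31 of the best stationary schedule for every nonnegative, nondecreasing, concave cost of the number of customers. For independent power laws with batch exponent $p$ and sojourn exponent $q$, where $pq\le 1<q$, a slack of $X^a$ for a batch of size $X$ suffices if and only if $a>(1-p)/(q-1)$.

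**Popular Summary.** An idealized hospital with unlimited beds can still be overrun if infection clusters and hospital stays are both heavy-tailed. The obvious remedies are smaller gatherings and shorter stays. The model allows a third remedy, which is to change the dates. If large gatherings are moved to a few common dates, the long stays they cause overlap, and the hospital has time to drain in between. We compute how much freedom in the dates this requires.

## I. Introduction

Toyoizumi [1] models a hospital under pandemic demand as an infinite server queue with batch arrivals. Let $X$ be the size of a batch and $Y$ its longest sojourn time. That paper shows that $E[Y]<\infty$ is sufficient for stability, and also necessary for a Poisson stream of i.i.d. batches. For independent exponential sojourn times this is the condition $E[\log X]<\infty$ of [2, 3]. For power laws with exponents $(p,q)$, the queue is stable when $pq>1$ and $q>1$, while $(1/2,2)$ is unstable. The remedy proposed there is to reduce the size of gatherings or the length of stays.

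We ask how far the criterion can be improved if every customer and every sojourn time is kept, and only the arrival dates change. We prove a lower bound on congestion for all stationary schedules that meet given deadlines, and construct a schedule that matches it up to an absolute constant. This gives an exact stability criterion, which reduces to that of [1] when no postponement is allowed.

The closest control problem we know is span minimization, in which jobs with starting deadlines are placed so that the system is nonempty for as little time as possible [4–6]. That work treats finite worst-case inputs. Constant competitive ratios are known when job lengths are revealed on arrival [5, 6], and are impossible for deterministic online rules when they are hidden [6]. For Poisson input, our rule achieves a constant ratio without seeing the lengths, for all concave costs at once, and with no moment assumption.

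## II. Slack and the binary calendar

Batches are *announced* at the epochs $T_n$ of a Poisson process on $\mathbb R$ with rate $\lambda>0$. Batch $n$ has a size $X_n$, sojourn times $S_{n,1},\dots,S_{n,X_n}$, and a *slack* $D_n$, all finite and nonnegative. These marks are i.i.d. across batches and independent of the epochs. Within a batch, any dependence is allowed. For a generic batch, put
$$Y=\max_{1\le i\le X}S_i,\qquad M(y)=\sum_{i=1}^X 1_{\{S_i>y\}},$$
with $Y=0$ if $X=0$.

A *schedule* assigns real shifts $\delta_{n,i}$ so that the input, with the shifts attached as extra marks, is stationary. It may split batches, use extra randomness, and depend on the whole input, including all sojourn times. Customer $(n,i)$ enters at $t_{n,i}=T_n+\delta_{n,i}$, and the number of customers at time $0$ is
$$L=\sum_n\sum_{i=1}^{X_n}1_{\{t_{n,i}\le 0<t_{n,i}+S_{n,i}\}}.$$
A schedule is *stable* if $P(L<\infty)=1$, and *admissible* if $0\le\delta_{n,i}\le D_n$. An admissible schedule is *non-anticipating* if, for each $t$, the entry and sojourn times of the customers who have entered by $t$ are independent of the input announced after $t$.

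Customers are not counted before they enter, so what is postponed is the gathering itself. If waiting customers were counted, postponement could not help.

The *binary calendar* consists of nested random lattices $\Gamma_k$ of spacing $2^k$, $k\in\mathbb Z$, independent of the input. For $k\le0$, let $\Gamma_k=U+2^k\mathbb Z$ with $U$ uniform on $[0,1)$. For $k\ge0$, let $\Gamma_{k+1}$ consist of every second point of $\Gamma_k$, with a fair coin choosing between the two possibilities. The family is stationary.

> **Calendar rule.** If $2^k\le D_n<2^{k+1}$, move the whole batch to the first point of $\Gamma_k$ at or after $T_n$. If $D_n=0$, do not move it.

This schedule is admissible and non-anticipating. We write $L^*$ for its number of customers.

## III. The rescheduled queue and its stability

For $0\le z<1$, define
$$r_z(y,d)=\lambda E\big[(1-z^{M(y)})1_{\{D\le d\}}\big],\qquad \tau_z(y)=\inf_{d\ge0}\Big\{d+\frac1{r_z(y,d)}\Big\},\qquad I(z)=\int_0^\infty\frac{dy}{\tau_z(y)}.\tag{1}$$
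We use the conventions $0^0=1$, $z^\infty=0$ and $1/0=\infty$. Note that $\tau_z\ge1/\lambda$ and $r_0(y,d)=\lambda P(Y>y,\,D\le d)$. Thus $\tau_0(y)$ measures how long a scheduler can avoid admitting a customer who stays longer than $y$.

Our main estimates are
$$1-E[z^{L^*}]\le\frac92\,I(z),\qquad\qquad 1-E[z^{L}]\ge\frac{I(z)}{4+I(z)}\quad\text{for every admissible schedule}\tag{2}$$
(see Appendices A and B). For non-anticipating schedules, the second estimate improves to
$$E[z^L]\le e^{-I(z)}.\tag{3}$$
When $D=0$, we have $I(z)=\lambda\int_0^\infty(1-E[z^{M(y)}])\,dy$, and (3) holds with equality by the generating function formula of [1].

It follows that **a stable admissible schedule exists if and only if $I(0)<\infty$, and then the calendar rule is stable.** Moreover,
$$E[\varphi(L^*)]\le31\,E[\varphi(L)]\tag{4}$$
for every admissible schedule and every nonnegative, nondecreasing, concave $\varphi$ (Theorem 3). We do not claim that the constants in (2) and (4) are optimal.

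We also consider schedules without deadlines, which may move customers in either direction. Let $\Delta=\max_i|\delta_i|$ be the displacement of a typical batch under the Palm probability $P^0$, with $\Delta=0$ for an empty batch. Call a schedule *blind* if $\Delta$ and $Y$ are conditionally independent given $X$. Every schedule computed from the epochs, the sizes and independent randomness is blind. Appendix C shows that any stable schedule can be replaced by a stable calendar rule whose displacement has at most twice the tail probabilities, and that blindness can be preserved.

## IV. Battles with a calendar

As in [1], the *heavy-tailed arrival $(p,q)$* has i.i.d. sojourn times independent of $X$, with
$$P(X\ge k)=\prod_{i=1}^{k-1}\frac{i}{p+i},\qquad P(S\ge k)=\prod_{i=1}^{k-1}\frac{i}{q+i}$$
on the positive integers. Whenever we use this arrival, we assume $0<p<1<q$.

**Battle 1 (Linear slack; the demand still wins).** Let $D=f(Y)$ with $f$ nondecreasing. The condition $E[Y]<\infty$ remains necessary for stability, for all input laws, if and only if $f(y)=O(y)$ as $y\to\infty$. Thus the necessity theorem of [1] survives any linear slack, and no more. A slack of $Y\log^2(e+Y)$ already stabilizes every input (Corollary 1).

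**Battle 2 (Finite mean sojourn time; the infinite server can always win).** Suppose that, given $X$, each sojourn time has a fixed law with finite mean. Then a single slack function of the batch size stabilizes every batch size law, whatever the correlations within a batch. For exponential sojourn times, $(1+\log X)^2$ is enough, even if $E[\log X]=\infty$ (Corollary 2).

**Battle 3 (Power slack; the balance shifts).** Consider the arrival $(p,q)$ with $D=X^a$, $a>0$, and put
$$p_a=\max\Big\{p,\ \frac{a}{1+a-p}\Big\}.\tag{5}$$
A stable admissible schedule exists if and only if $p_aq>1$. When $pq\le1$, this reads $a>(1-p)/(q-1)$. In the stable case, $P(L^*\ge n)=O(n^{-p_a})$, while every admissible schedule has $E[L^{p_a}]=\infty$ (Corollary 3).

**Battle 4 (The arrival $(1/2,2)$; a logarithm decides).** This is the battle that the server loses in [1]. With slack $D=\sqrt X\,(1+\log X)^b$, $b>0$, the calendar rule is stable if $b>2$. If $b\le2$, every admissible schedule has $L=\infty$ almost surely (Corollary 3).

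**Battle 5 (No deadlines; the price of winning).** Consider the arrival $(p,q)$ with $pq\le1$, and let $\alpha>0$. Stability with $E^0[\Delta^\alpha]<\infty$ is possible exactly in the following ranges (Corollary 4).

| Schedules allowed | Range of $\alpha$ |
|---|---|
| All schedules | $\alpha<pq$ |
| Blind schedules | $\alpha<p(q-1)/(1-p)$ |
| Blind permutations of whole batches among the epochs $T_n$ | $\alpha<p(q-1)/(1-p)$ |

The last row gives a stable queue with $E[Y]=\infty$ that has the original Poisson epochs and the original batches, in a different order. That $E[Y]<\infty$ need not be necessary for dependent input is already noted in [1, Remark 1]; compare [7]. The table says how much reordering of an i.i.d. input it takes.

## Appendix A: An upper bound from the calendar

We use two standard consequences of Campbell's formula [8]. First, jointly stationary shifts preserve the rate of any class of marked points. Second, if the intervals longer than $y$ in a stationary family have rate $g(y)$, then the mean number of intervals covering $0$ is $\int_0^\infty g(y)\,dy$ (Little's formula).

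The following lemma is the classical method of collective marks. It reduces (2) and (3) to the case $z=0$.

**Lemma 1.** *Keep each customer independently with probability $1-z$, leaving epochs, slacks and entry times unchanged. The thinned input satisfies the assumptions of Section II, and its function $r_0$ is the original $r_z$. The thinned system is empty at time $0$ with probability $E[z^L]$. If the schedule is admissible, non-anticipating, or the calendar rule, then so is the thinned schedule.*

*Proof.* A set of $m\le\infty$ customers is removed entirely with probability $z^m$. Apply this with $m=M(y)$ and with $m=L$. Under an admissible schedule, customers who have entered by $t$ were announced by $t$, so their coins are distinct from those of later batches. Hence non-anticipation is preserved. The other claims are immediate. ∎

We now apply the super-customer argument of [1] to all batches that share a date. Nested power-of-two periods are a familiar device in inventory theory [9].

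**Theorem 1.** *For $0\le z<1$, we have $1-E[z^{L^*}]\le\frac92I(z)$. If $I(0)<\infty$, the calendar rule is stable.*

*Proof.* Call the set of batches that enter at a common time a *group*. The shifted batches have rate $\lambda$, so almost surely every group is finite. Let $g(y)$ be the rate of groups that contain a sojourn time greater than $y$.

Fix $k\in\mathbb Z$. The groups on $\Gamma_k$ have rate at most $2^{-k}$. By nesting, all other groups consist of batches with $D<2^k$. Hence
$$g(y)\le2^{-k}+r_0(y,2^k).\tag{6}$$
Write $\tau=\tau_0(y)$. If $\tau=\infty$, then $r_0(y,\cdot)=0$, and (6) gives $g(y)=0$. Otherwise, choose $d=2^k\in[\tau/3,2\tau/3)$. By (1), $r_0(y,d)\le1/(\tau-d)$, so
$$g(y)\le\frac1d+\frac1{\tau-d}\le\frac9{2\tau}.$$

Let $K$ be the number of groups with a customer present at time $0$. Little's formula gives $E[K]\le\frac92I(0)$. This bounds $P(L^*>0)$, and Lemma 1 gives the bound for every $z$. If $I(0)<\infty$, then $K$ is almost surely finite, and so is $L^*$. ∎

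## Appendix B: A lower bound for all schedules

For an arbitrary schedule, let $R(t)\in[0,\infty]$ be the time the system would need to empty if nobody entered after $t$:
$$t+R(t)=\sup\big(\{t\}\cup\{t_{n,i}+S_{n,i}:t_{n,i}\le t\}\big).$$
The process $R$ is stationary, and $t+R(t)$ is nondecreasing. Put $F(y)=P(R(0)\le y)$. Then $F(0)=P(L=0)$, and stability implies $F(y)\to1$ as $y\to\infty$.

We use a one-sided form of the level crossing method [10]. We include a proof because infinitely many customers may enter in a bounded interval. Let $C(y,\ell)$ be the event that $R(s)>y\ge R(t)$ for some $0\le s<t\le\ell$. We take the probability space to be complete, so this event is measurable.

**Lemma 2.** *If $F$ is differentiable at $y>0$, then $P(C(y,\ell))\le\ell F'(y)$ for all $\ell>0$.*

*Proof.* On $C(y,\ell)$, take such $s$ and $t$, and let $u=\inf\{v>s:R(v)\le y\}$. Since $v+R(v)$ is nondecreasing, we have $s<u\le\ell$ and
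$$y<R(v)\le y+u-v\qquad(s\le v<u).$$
Let $Z_\varepsilon$ be the amount of time in $[0,\ell]$ during which $R\in(y,y+\varepsilon]$. On $C(y,\ell)$, we have just shown that $Z_\varepsilon\ge\varepsilon$ for all small $\varepsilon$. By stationarity, $E[Z_\varepsilon]=\ell\{F(y+\varepsilon)-F(y)\}$. Divide by $\varepsilon$ and apply Fatou's lemma. ∎

**Theorem 2.** *For every admissible schedule and $0\le z<1$,*
$$E[z^L]\le\frac4{4+I(z)}.$$
*If the schedule is non-anticipating, then $E[z^L]\le e^{-I(z)}$.*

*Proof.* By Lemma 1, take $z=0$. We may assume $F(0)>0$. Fix $y>0$ at which $F$ is differentiable and $\tau_0(y)<\infty$, and fix $d$ with $r=r_0(y,d)>0$. Call a batch *urgent* if $Y>y$ and $D\le d$. Urgent batches are announced as a Poisson process of rate $r$.

An urgent batch announced in $(0,\ell-d]$ forces $R(s)>y$ for some $s\in(0,\ell]$. Hence, on $\{R(\ell)\le y\}$, either $C(y,\ell)$ occurs or there is no such batch. Therefore
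$$F(y)\le\ell F'(y)+e^{-r(\ell-d)^+}\le\ell F'(y)+\frac{d+1/r}{\ell}.$$
The last step is Markov's inequality for $d$ plus an exponential variable of rate $r$. Take the infimum over $d$ and set $\ell=2\tau_0(y)/F(y)$. This gives
$$\frac{F'(y)}{F(y)^2}\ge\frac1{4\tau_0(y)},$$
which is trivially true when $\tau_0(y)=\infty$. The integral of the derivative of the nondecreasing function $-1/F$ is at most its total increase. Thus $I(0)/4\le1/F(0)-1$, which is the first claim.

Now let the schedule be non-anticipating, and fix $\varepsilon>0$. Since $r>0$, almost surely $R(s)>y$ for some $s<0$. On $\{R(0)\le y\}$, let $k\ge0$ be the least integer for which $[-(k+1)\varepsilon,-k\varepsilon)$ contains such an $s$. Then $R\le y$ on $[-k\varepsilon,0]$, and both of the following occur:

1. the translate of $C(y,\varepsilon)$ to $[-(k+1)\varepsilon,-k\varepsilon]$;
2. no urgent batch is announced in $(-k\varepsilon,-d]$.

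For each fixed $k$, the first event depends only on customers who have entered by $-k\varepsilon$, so it is independent of the second. By Lemma 2,
$$F(y)\le F'(y)\sum_{k\ge0}\varepsilon\,e^{-r(k\varepsilon-d)^+}\longrightarrow F'(y)\,(d+1/r)\qquad(\varepsilon\downarrow0).$$
Hence $(\log F)'\ge1/\tau_0$ almost everywhere, and integration gives $F(0)\le e^{-I(0)}$. ∎

To handle all concave costs at once, we decompose them into the functions $\min(n,b)$, as in [11].

**Theorem 3.** *If $I(0)<\infty$, the calendar rule is stable. If $I(0)=\infty$, every admissible schedule has $P(L=\infty)=1$. In both cases, (4) holds for every admissible schedule and every nondecreasing concave $\varphi:\{0,1,\dots\}\to[0,\infty)$, where $\varphi(\infty)=\lim_n\varphi(n)$.*

*Proof.* The first claim is in Theorem 1. Since $r_z\ge(1-z)r_0$, we have $I(z)\ge(1-z)I(0)$. If $I(0)=\infty$, Theorem 2 therefore gives $E[2^{-L}]=0$, which is the second claim.

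For $x\ge0$, we have $\min(1,9x/2)\le19x/(4+x)$. Theorems 1 and 2 thus give
$$1-E[z^{L^*}]\le19\,(1-E[z^L]).$$
For an integer $b\ge1$ and $z=1-1/b$,
$$(1-e^{-1})\min(1,n/b)\le1-z^n\le\min(1,n/b).\tag{7}$$
As $19/(1-e^{-1})<31$, this proves (4) for $\varphi(n)=\min(n,b)$. Letting $b\to\infty$ proves it for $\varphi(n)=n$. Every $\varphi$ in the statement can be written as
$$\varphi(n)=\varphi(0)+c_\infty n+\sum_{b\ge1}c_b\min(n,b),$$
where $c_b=2\varphi(b)-\varphi(b-1)-\varphi(b+1)\ge0$ and $c_\infty\ge0$ is the limiting slope. Summing completes the proof. ∎

**Corollary 1.** *Let $D=f(Y)$ with $f$ nondecreasing.*

*(a) If $f(y)=O(y)$ as $y\to\infty$ and $E[Y]=\infty$, no admissible schedule is stable.*

*(b) If $f(y)\ne O(y)$, the calendar rule stabilizes some input with $E[Y]=\infty$.*

*(c) If $\int_1^\infty dy/f(y)<\infty$, the calendar rule stabilizes every input.*

*Proof.* (a) Let $r_k=\lambda P(2^k\le Y<2^{k+1})$, so that $\sum_{k\ge0}2^kr_k=\infty$. For $y\in[2^{k-1},2^k)$, we have $\tau_0(y)\le f(2^{k+1})+1/r_k$. Hence, for some $c>0$,
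$$I(0)\ge c\sum_{k\ge0}\min(1,2^kr_k)=\infty.$$

(b) Choose $0=y_0<y_1<\cdots$ with $y_k\ge2^k$ and $f(y_k)\ge2^ky_k$ for $k\ge1$. Let $X=1$ and $P(Y=y_k)=2^{-k}$ for $k\ge1$. Then $E[Y]=\infty$. On $[y_{k-1},y_k)$ we have $\tau_0\ge f(y_k)$, so $I(0)\le1$.

(c) We have $\tau_0(y)\ge\max\{f(y),1/\lambda\}$. ∎

## Appendix C: Schedules without deadlines

Here no slack is given. The shifts may depend on the whole input, so they cannot serve as i.i.d. slacks. Their conditional medians can.

**Theorem 4.** *For every stable schedule, there is a measurable $f$ such that the slack $D=f(Y)$ satisfies $I(0)<\infty$ and*
$$P(D>x)\le2P^0(\Delta>x)\qquad(x\ge0).\tag{8}$$
*If the schedule is blind, the same holds with a slack of the form $D=f(X)$.*

*Proof.* Let $V=Y$ in the first case and $V=X$ in the second. Define
$$D=f(V)=\inf\{x\ge0:P^0(\Delta\le x\mid V)\ge1/2\}.$$
On $\{D>x\}$ we have $P^0(\Delta>x\mid V)>1/2$, which gives (8). In both cases, $P^0(\Delta\le D\mid V,Y)\ge1/2$.

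Fix $y$ and $d$ with $r=r_0(y,d)>0$. The number $N$ of batches with $Y>y$ and $D\le d$ announced in $(d,d+1/r]$ is Poisson with mean $1$. Let $N'$ count those that also have $\Delta\le D$. Campbell's formula gives $E[N']\ge1/2$, and $E[N'^2]\le E[N^2]=2$. By the Cauchy–Schwarz inequality, $P(N'>0)\ge1/8$.

Put $\ell=2d+1/r$. If $N'>0$, then $R(s)>y$ for some $s\in(0,\ell]$. Wherever $F$ is differentiable, Lemma 2 therefore gives
$$F(y)\le\ell F'(y)+7/8.$$
By stability, $F(y)\ge15/16$ for all $y$ beyond some $y_0$. For almost every such $y$, optimizing over $d$ gives $F'(y)\ge1/(32\tau_0(y))$. Hence $I(0)\le\lambda y_0+32$. ∎

For the rest of this appendix, assume that $P(X\ge1)>0$ and that, given $X$, each $S_i$ has the law of a fixed variable $S$. The $S_i$ may be correlated.

**Corollary 2.** *A stable blind schedule exists if and only if $E[S]<\infty$. In that case there is an $f$, depending only on the law of $S$, for which the calendar rule with $D=f(X)$ is stable. For exponential $S$, one may take $f(n)=(1+\log n)^2$ for $n\ge1$.*

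*Proof.* Let $f$ increase strictly to infinity, with $f(0)=0$. For $f(n)\le d<f(n+1)$, the union bound gives $r_0(y,d)\le\lambda nP(S>y)$. Thus
$$1/\tau_0(y)\le\sup_{n\ge1}\min\{1/f(n),\ \lambda nP(S>y)\}.\tag{9}$$
If $E[S]<\infty$, dominated convergence lets us choose $f$ so that
$$\int_0^\infty\min\{1/f(n),\ nP(S>y)\}\,dy\le2^{-n}\qquad(n\ge1).$$
Bounding the supremum in (9) by a sum gives $I(0)\le\max(1,\lambda)$.

If $P(S>y)=e^{-\mu y}$ and $f(n)=(1+\log n)^2$, split (9) at $n=e^{\mu y/2}$. This gives $1/\tau_0(y)\le\max\{4/(\mu y)^2,\lambda e^{-\mu y/2}\}$. Together with $1/\tau_0\le\lambda$, it shows that $I(0)<\infty$.

Conversely, given a stable blind schedule, take $D=f(X)$ from Theorem 4. Choose $n\ge1$ with $P(X=n)>0$. Then $r_0(y,f(n))\ge\lambda P(X=n)P(S>y)$, so $1/\tau_0(y)\ge cP(S>y)$ for some $c>0$. Hence $E[S]<\infty$. ∎

Next we imitate the calendar by a permutation. We use the mass transport principle on $\mathbb Z$, as in work on stationary matchings [12]: for a stationary nonnegative transport, the expected mass sent by $0$ equals the expected mass it receives.

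**Theorem 5.** *Suppose $E[S]<\infty$, and let $D=f(X)$ satisfy $I(0)<\infty$. There is a stable blind schedule that permutes whole batches among the epochs $T_n$. If $E[D^\alpha]<\infty$ for some $0<\alpha\le1$, this schedule has $E^0[\Delta^\alpha]<\infty$.*

*Proof.* Replacing $D$ by $\max(D,1)$ does not increase $I(0)$, so assume $D\ge1$. We construct a permutation $\sigma$ of $\mathbb Z$ under $P^0$, covariantly under index shifts, from the sizes and independent coins. By Palm inversion [8], the shifts $T_{\sigma(n)}-T_n$ then define a schedule, and it is blind.

*Construction.* Choose $n_0$ with $P(X>n_0)\le1/16$, and call the batches in $B=\{n:X_n>n_0\}$ *large*. Build a binary calendar on the indices, with $\Gamma_0=\mathbb Z$. Give each $n\in B$ an integer date by applying the calendar rule to $n$ with slack $D_n$. The calendar is ergodic and the sizes are i.i.d., so the two are jointly ergodic.

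Feed the large batches, at their dates, into a first-in first-out queue, breaking ties by index. The queue releases one batch at each integer time at which it is nonempty. Its load is at most $1/16$, so by Loynes' theorem [8, 13] it has a stationary version with finite busy periods. Let $\psi(n)$ be the release time of $n\in B$. Then $\psi$ is injective, and batches with a common date, again called a group, receive consecutive values.

The arrows $n\to\psi(n)$ split $\mathbb Z$ into cycles and paths. No path is infinite in exactly one direction, since otherwise all its vertices could send unit mass to its endpoint. Put $\sigma=\psi$ on $B$, and send the last vertex of each finite path to its first vertex. This defines a permutation.

*Stability.* By Little's formula, the mean number of non-large batches with a customer present is at most $\lambda n_0E[S]$.

At time $0$, at most one group has entered only in part. Treat each other group as one customer who enters at the last epoch of the group and stays for its longest sojourn time. If a fully entered group has someone present, this customer is present too. The density among the integers of groups containing a sojourn time above $y$ satisfies (6) with $\lambda=1$; for $k<0$ the bound is trivial. Finiteness of $I(0)$ does not depend on $\lambda$. The proof of Theorem 1 thus shows that finitely many groups are present. Every group is finite, so $L<\infty$ almost surely.

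*Displacement.* In this part, probabilities and expectations refer to $P^0$. For $j\ge1$, let $A_j$ count the large batches dated in $(-2^j,0]$. Those with $D<2^j$ have indices in $(-2^{j+1},0]$, so their number is dominated by a binomial variable with parameters $2^{j+1}$ and $1/16$. The number of the others has mean at most $2^jP(D\ge2^j)$. The Chernoff and Markov inequalities give
$$P(A_j>2^{j-1})\le e^{-2^j/24}+4P(D\ge2^j).$$

Let $W$ be the queueing delay of the batch released at $0$, with $W=0$ if there is none. Suppose that batches are released at $-m+1,\dots,0$ but not at $-m$. Then these $m$ batches are all dated in $(-m,0]$, and $W<m$. Choosing $j$ with $2^{j-1}<m\le2^j$, we obtain
$$E[W^\alpha]\le\sum_{j\ge1}2^{j\alpha}P(A_j>2^{j-1})<\infty.$$
Subadditivity of $x^\alpha$ and mass transport now give
$$E\big[|\psi(0)|^\alpha1_{\{0\in B\}}\big]\le E[D^\alpha]+E[W^\alpha].$$

Let each $n\in B$ on a finite path send mass $|\psi(n)-n|^\alpha$ to the last vertex $v$ of that path. Then $v$ receives at least $|\sigma(v)-v|^\alpha$. Hence $E[|\sigma(0)|^\alpha]\le2(E[D^\alpha]+E[W^\alpha])$. Finally, $\sigma$ is independent of the epochs, so Jensen's inequality gives
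$$E^0[\Delta^\alpha]\le\lambda^{-\alpha}E[|\sigma(0)|^\alpha]<\infty.\qquad∎$$

## Appendix D: Heavy-tailed arrivals

Consider the arrival $(p,q)$ with $0<p<1<q$. We write $\asymp$ for two-sided bounds whose constants depend only on $\lambda$ and the exponents. We have $P(X=k)\asymp k^{-p-1}$ and $P(S>y)\asymp(1+y)^{-q}$.

Put $v=(1-z)P(S>y)$. Since $1-(1-v)^k\asymp\min(1,vk)$, summing over $k$ gives
$$E\big[(1-z^{M(y)})1_{\{X\le n\}}\big]\asymp v\min(n,1/v)^{1-p}\qquad(n\ge1).$$
In particular, $P(Y>y)\asymp(1+y)^{-pq}$. If $D=f(X)$ with $f$ strictly increasing and unbounded, then
$$\tau_z(y)\asymp\inf_{n\ge1}\big\{f(n)+v^{-1}\min(n,1/v)^{p-1}\big\}.\tag{10}$$

**Corollary 3.** *(a) Let $D=X^a$ with $a>0$. A stable admissible schedule exists if and only if $p_aq>1$. In that case $P(L^*\ge n)=O(n^{-p_a})$, and every admissible schedule has $E[L^{p_a}]=\infty$.*

*(b) Let $pq=1$ and $D=X^p(1+\log X)^b$ with $b>0$. A stable admissible schedule exists if and only if $b>1/(1-p)$.*

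*In either part, if the condition fails, every admissible schedule has $L=\infty$ almost surely.*

*Proof.* In (10), the first term increases with $n$ and the second does not. If the two terms are comparable at some $n$, the infimum is therefore comparable to both.

(a) For $a\ge p$, the terms balance at $n\asymp v^{-1/(1+a-p)}$. For $a<p$, the second term is always at least $v^{-p}$, and $n\asymp1/v$ attains this order. In both cases $\tau_z(y)\asymp v^{-p_a}$, so
$$I(z)\asymp(1-z)^{p_a}\int_0^\infty(1+y)^{-p_aq}\,dy.$$
Theorem 3 gives the criterion. The tail bound follows from Theorem 1 and (7), with $z=1-1/n$.

Theorem 2 gives $1-E[z^L]\ge c(1-z)^{p_a}$. On the other hand, $p_a<1$ and
$$1-z^L\le\min\{1,(1-z)L\}\le(1-z)^{p_a}L^{p_a}.$$
If $E[L^{p_a}]$ were finite, dominated convergence would give $1-E[z^L]=o((1-z)^{p_a})$ as $z\uparrow1$, a contradiction.

(b) Take $z=0$. For large $y$, the terms balance at $n\asymp v^{-1}(\log y)^{-b}$. Hence $\tau_0(y)\asymp y(\log y)^{b(1-p)}$, and Theorem 3 applies. ∎

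**Corollary 4.** *Let $pq\le1$, $\alpha>0$ and $\alpha^*=p(q-1)/(1-p)$. A stable schedule with $E^0[\Delta^\alpha]<\infty$ exists if and only if $\alpha<pq$. A blind one exists if and only if $\alpha<\alpha^*$, and it can then be taken to permute whole batches among the epochs.*

*Proof.* Put $a^*=(1-p)/(q-1)$. Then $\alpha^*=p/a^*\le1$.

If $\alpha<pq$, use the calendar rule with $D=Y^{1+\varepsilon}$, where $\varepsilon>0$ and $(1+\varepsilon)\alpha<pq$. It is stable by Corollary 1(c), and $E[D^\alpha]<\infty$. If $\alpha<\alpha^*$, take $D=X^a$ with $a^*<a<p/\alpha$, and apply Corollary 3(a) and Theorem 5.

For the converses, take $D$ from Theorem 4. It suffices to show that $r_0(y,y)\ge c/y$ for large $y$. Indeed, this gives $\tau_0(y)=O(y)$, which contradicts $I(0)<\infty$.

Suppose $E^0[\Delta^{pq}]<\infty$. By (8), $P(D>y)=o(y^{-pq})$. Thus, for large $y$,
$$r_0(y,y)\ge\lambda\{P(Y>y)-P(D>y)\}\ge cy^{-pq}\ge c/y.$$

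Suppose instead that the schedule is blind and $E^0[\Delta^{\alpha^*}]<\infty$, and take $D=f(X)$. Let $n=\lceil y^{1/a^*}\rceil$. By (8), $P(D>y)=o(n^{-p})$, so $P(X\ge n,\,D\le y)\ge cn^{-p}$ for large $y$. The sojourn times are i.i.d. and independent of $(X,D)$. Therefore
$$r_0(y,y)\ge c'n^{-p}\min(1,ny^{-q})\ge c''\min(y^{-\alpha^*},y^{-1})=c''/y.\qquad∎$$
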